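\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\let\labelindent\relax
\usepackage{amsmath,amssymb,cite,enumitem}

\newcommand{\agt}{\mathcal{V}}
\newcommand{\Ni}{\mathcal{N}_i}
\newcommand{\topo}{\mathsf{G}^\dagger}
\newcommand{\links}{\mathcal{E}^\dagger}
\newcommand{\neset}{\mathcal{NE}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\eps}{\varepsilon}
\newcommand{\thmtitle}[1]{\mbox{}\textit{(\textbf{#1}.)}}
\newcommand{\remend}{\unskip\hfill\hbox{$\bullet$}}
\renewenvironment{proof}{\textit{Proof:} }{\unskip\hfill\hbox{$\blacksquare$}\par}
\newtheorem{theorem}{\textbf{Theorem}}[section]
\newtheorem{lemma}[theorem]{\textbf{Lemma}}
\newtheorem{remark}[theorem]{\textbf{Remark}}

\title{\LARGE \bf Best Response Dynamics for Katz Centrality on Undirected Topologies: A Tight Quadratic Bound for Cyclic Single-Link Updates}
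\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we bound the time that sequential Best Response Dynamics (BRD) needs to reach a Nash equilibrium in the Katz centrality game of Balaji R, Wankhede and Tallapragada, who proved asymptotic convergence. We count rounds, in each of which every agent moves. Suppose that the underlying topology is undirected, with $n$ agents and $m$ edges, and that each move puts the whole budget on a single link, as it must when there is no tie. We show that, under any fixed cyclic order, BRD reaches an exact equilibrium within $n^2+n+3m$ rounds, for all budgets below one and all initial networks. Under a uniformly random order, the expected number of rounds is at most $n^2+n+4m$. For cyclic orders, quadratic growth is attained under suitable tie-breaking. None of the three hypotheses can be dropped. BRD can take $2^{\Omega(n)}$ rounds if the order changes adversarially between rounds, or if six links are one-way and ties are broken adversarially. If agents may split their budgets at ties, the number of rounds is unbounded as the budgets vary on a fixed topology with $24$ agents.
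\end{abstract}
\begin{keywords}
Network formation games, Katz centrality, Best response dynamics, Convergence time, Policy iteration.
\end{keywords}

\section{INTRODUCTION}

An equilibrium network is a useful prediction only if agents who revise their links without coordination arrive at it in a reasonable time. This is delicate when utilities are centralities, because one revision can change the utility of every agent and undo the reasons for many earlier choices. We study the question for the game introduced in~\cite{BWT}, where each agent distributes a budget over its neighbors in an underlying topology so as to maximize its Katz centrality. The main convergence result of that work~\cite[Theorem 3.7]{BWT} says that all limit points of sequential BRD are Nash equilibria, provided every agent moves infinitely often. It gives no rate. Finite termination of a modified process is outlined in~\cite[Remark 3.8]{BWT}, also without a bound. We give conditions under which an exact equilibrium is reached in polynomial time, uniformly in the budgets, and show what goes wrong without each of them.

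\subsubsection*{Literature review}
For the related PageRank game, \cite{Catalano} obtains finite-time convergence of BRD from a potential function. Quantitative results come mainly from Markov decision processes (MDPs). The Katz game can be read as a deterministic MDP whose states are the agents and whose actions are their neighbors, with the budget serving as both reward and discount factor. Cyclic BRD with single links is then the geometric policy iteration of~\cite{WuDeLoera}, with state-dependent discounts. The bound in~\cite{WuDeLoera}, like those in~\cite{Ye,HMZ,Scherrer} on which it builds, diverges as the discount factor tends to one. In the game, this is the regime in which indirect influence matters most.

For deterministic MDPs, polynomial bounds free of the discounts are known for coordinated rules. The rule analyzed in~\cite{PostYe} selects the largest improvement over all states, and the rule of~\cite{Qiao} adds further switches subject to a test on cycles. In the opposite direction, \cite{ZhongYe} shows that Howard's rule, in which all states switch at once, can take exponential time on deterministic MDPs, and~\cite{MC} gives exponential examples for several single-switch rules on stochastic MDPs. These results do not decide the speed of BRD. We know of no earlier budget-independent polynomial bound for cyclic or random BRD on undirected topologies.

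\subsubsection*{Contributions}
\begin{enumerate}
\item Our main result, Theorem~\ref{thm:main}, concerns single-link BRD on topologies in which every link on a directed cycle is reciprocated, in particular undirected ones. An exact equilibrium is reached in $O(n^2)$ rounds under every cyclic order, and in $O(n^2)$ expected rounds under a uniformly random order. Unlike the bound of~\cite{WuDeLoera}, ours does not involve the budgets. Unlike the rules of~\cite{PostYe,Qiao}, which apply to all digraphs, the order of moves needs no information about the network.
\item We construct undirected topologies on which cyclic single-link BRD, with suitable tie-breaking, takes $\Omega(n^2)$ rounds. The worst case for this class is therefore $\Theta(n^2)$.
\item We show that no polynomial bound holds in the generality of~\cite[Theorem 3.7]{BWT}, by removing one hypothesis at a time. With split budgets, there is no bound in terms of $n$ at all. With an adversarial permutation in each round, $2^{n/18}-1$ rounds can be needed even though all best responses are unique. The same number can be needed with six one-way links and adversarial tie-breaking. \remend
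\end{enumerate}

\subsubsection*{Notation}
Vectors are in bold, and inequalities between them hold entrywise. We write $\mathbf 1$ for the vector of ones, $\mathbf e_j$ for the $j$th unit vector and $\mathbf I$ for the identity matrix. Cycles are directed and may have length one or two. \remend

\section{Modeling and Problem Setup}

We recall the model of~\cite{BWT} and the facts about it that we use. We then define the convergence time.

\subsubsection*{Network formation game}
The agents $\agt=\{1,\dots,n\}$ are the nodes of a digraph $\topo=(\agt,\links)$, the \emph{underlying topology}. The out-neighbors of $i$ form the set $\Ni$, and we call them simply its neighbors. Agent $i$ has a budget $B_i$. It chooses an allocation $\bw_i\ge \mathbf 0$ supported on $\Ni$ with $\mathbf 1^\top\bw_i\le B_i$. We keep the standing assumptions of~\cite{BWT}.
\begin{enumerate}[label=\textbf{(SA\arabic*)},wide=\parindent]
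\item Every agent has a neighbor. \remend
\item Every budget lies in $(0,1)$. \remend
\end{enumerate}
Let $\mathbf A$ be the matrix with rows $\bw_i^\top$. The utilities in the network $\bw$ are the Katz centralities $\bc(\bw)=\sum_{k\ge1}\mathbf A^k\mathbf 1$. They are the unique solution of
\begin{equation}\label{eq:katz}
c_i=\sum_{j\in\Ni}w_{ij}(1+c_j),\qquad i\in\agt.
\end{equation}
We denote the set of Nash equilibria by $\neset$, and put
\[
f_i(x):=B_i(1+x),\qquad v_i(\mathbf x):=\max_{j\in\Ni}f_i(x_j).
\]
The map $\bv=(v_i)_{i\in\agt}$ is monotone, and is a contraction in the maximum norm with modulus $\bar B:=\max_iB_i$. We write $i\to j$ if $\bw_i=B_i\mathbf e_j$, and call this a \emph{single link}. In that case $c_i=f_i(c_j)$.

\begin{lemma}\label{lem:known}
\thmtitle{Known properties of the game} The following are proved in~\cite[Lemmas 3.3, 3.4 and Theorem 3.5]{BWT}.
\begin{enumerate}
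\item Every agent always has a single-link best response.
\item A switch to a best response lowers no agent's centrality.
\item $\bw_i$ is a best response in $\bw$ if and only if $c_i(\bw)=v_i(\bc(\bw))$, that is, $i$ spends its whole budget on neighbors of highest centrality in $\bw$.
\item $\bw\in\neset$ if and only if $\bc(\bw)$ is the unique fixed point $\bc^*$ of $\bv$. \remend
\end{enumerate}
\end{lemma}

Since $\bc(\bw)\le\bv(\bc(\bw))$, iterating $\bv$ gives $\bc(\bw)\le\bc^*$. Hence best responses never lead out of $\neset$. Also, by Claim~2, any two best responses of an agent produce the same centralities. So a best response is unique if, once it is played, the agent has only one neighbor of highest centrality.

\subsubsection*{Network formation process}
A \emph{run} of BRD starts from any feasible network. At each step one agent \emph{moves}: it adopts a best response, possibly its current allocation. Every agent moves infinitely often. We cut the run into consecutive \emph{rounds}, each of which ends as soon as all agents have moved in it. Let $\bc^r$ be the centrality vector at the end of round $r$, with $\bc^0$ the initial one. The \emph{convergence time} is
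\[
T:=\inf\{r\ge0\mid \bc^r=\bc^*\}.
\]
The order of moves is \emph{cyclic} if it repeats one permutation of $\agt$. It is \emph{uniformly random} if each mover is drawn uniformly from $\agt$, or if each round follows a uniformly drawn permutation, the draws being independent of the past of the run.

\subsubsection*{Objectives}
We ask when $T$ has a polynomial bound that holds for all budgets and initial networks, and how small that bound can be.

\section{Analysis of the Convergence Time of BRD}

We first note that $T$ is always finite. The proof is the action elimination argument of~\cite{Ye,HMZ,Scherrer,WuDeLoera}, written so as to cover unequal budgets and split allocations.

\begin{lemma}\label{lem:finite}
\thmtitle{A budget-dependent bound for all runs} Let $R$ be the least positive integer with $\bar B^R<1-\bar B$. Every run on every topology has $T\le1+R|\links|$.
\end{lemma}
\begin{proof}
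Let $e_r:=\|\bc^*-\bc^r\|_\infty$ and $g_{ij}:=c_i^*-f_i(c_j^*)$. Just after a move of $i$ in round $r$, we have $c_i\ge v_i(\bc^{r-1})\ge c_i^*-\bar Be_{r-1}$. Hence $e_r\le\bar Be_{r-1}$. If that move gives weight to $j$, then $c_i=f_i(c_j)\le f_i(c_j^*)$, and so $g_{ij}\le\bar Be_{r-1}$.

At the end of a round $r\ge1$ all budgets are fully used, and~\eqref{eq:katz} gives
\[
c_i^*-c_i^r=\sum_j\frac{w_{ij}}{B_i}\big[g_{ij}+B_i(c_j^*-c_j^r)\big].
\]
If $e_r>0$, some link in use therefore has $g_{ij}\ge(1-\bar B)e_r>\bar B^Re_r$. This link is not in use at the end of round $r+R$ or of any later round. If $e_{1+R|\links|}$ were positive, the choices $r=1+kR$, $0\le k\le|\links|$, would yield $|\links|+1$ distinct links.
\end{proof}

To remove the dependence on the budgets, we make two assumptions for the rest of this section.
\begin{enumerate}[label=\textbf{(A\arabic*)},wide=\parindent]
\item\label{A1}\thmtitle{Reciprocity} If $(i,j)\in\links$ lies on a cycle of $\topo$, then $(j,i)\in\links$. \remend
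\item\label{A2}\thmtitle{Single-link moves} Every move selects a single link. Ties may be broken in any way. \remend
\end{enumerate}

An \emph{edge} is a set $\{i,j\}$, possibly with $i=j$, such that both $(i,j)$ and $(j,i)$ are in $\links$. Let $m\le n(n+1)/2$ be the number of edges. If $i\to j$ and $j\to i$, then the centrality of $i$ is
\[
\phi_{ij}:=\frac{B_i(1+B_j)}{1-B_iB_j},
\]
the fixed point of $f_i\circ f_j$. Thus
\begin{equation}\label{eq:phi}
x\ge f_i(f_j(x))\iff x\ge\phi_{ij},\qquad f_j(\phi_{ij})=\phi_{ji}.
\end{equation}
At a given time, call the edge $\{i,j\}$ \emph{spent} if $c_i\ge\phi_{ij}$ and $c_j\ge\phi_{ji}$, so that neither agent would gain by forming this pair. Call an agent \emph{exhausted} if all edges containing it are spent. Centralities never decrease, so both properties are permanent.

\begin{lemma}\label{lem:spent}
\thmtitle{On spent edges} Under~\ref{A1}, the following hold along any run.
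\begin{enumerate}
\item If $\{i,j\}$ is an edge, $i\ne j$, and $j\to i$ when $i$ moves, then the edge is spent after the move. If $i\to i$, then the edge $\{i\}$ is spent.
\item If $c_i^{r-2}=c_i^r$, then $i$ is exhausted at the end of round $r$.
\item Let $C$ be a cycle of single links at the end of round $r$. If all its edges were spent at the end of round $s\le r$, then $c_i^s=c_i^r$ for every agent $i$ of $C$.
\end{enumerate}
\end{lemma}
\begin{proof}
In Claim~1, after the move we have $c_j=f_j(c_i)$ and $c_i\ge f_i(c_j)$, and~\eqref{eq:phi} applies. If $i\to i$, then $c_i=\phi_{ii}$.

For Claim~2, let $x$ be the value of $c_i$ throughout rounds $r-1$ and $r$, and let $\{i,j\}$ be an edge. From the move of $j$ in round $r-1$ onward, $c_j\ge f_j(x)$. The move of $i$ in round $r$ then gives $x\ge f_i(f_j(x))$. By~\eqref{eq:phi}, $x\ge\phi_{ij}$ and $c_j^r\ge\phi_{ji}$.

For Claim~3, write $C$ as $i_0\to i_1\to\cdots$, with indices modulo its length, and let $y_k:=c^r_{i_k}$. Then $y_k=f_{i_k}(y_{k+1})$. Since $\{i_k,i_{k+1}\}$ is spent,
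\[
f_{i_{k+1}}(y_{k+2})=y_{k+1}\ge f_{i_{k+1}}(f_{i_k}(y_{k+1}))=f_{i_{k+1}}(y_k).
\]
So $y_{k+2}\ge y_k$ for all $k$. The sequence is periodic, so all these inequalities are equalities. Hence $y_{k+1}=\phi_{i_{k+1}i_k}\le c^s_{i_{k+1}}\le y_{k+1}$.
\end{proof}

Under~\ref{A2}, every agent has a single link at the end of each round $r\ge1$. Call the round \emph{open} if, at its end, some cycle of the network uses an edge that is not spent. Let $U$ be the number of open rounds.

As in~\cite{PostYe}, we treat the creation of cycles separately from the propagation of values along paths. Allowing $n$ rounds of propagation for each newly spent edge would give a bound of order $nm$. The next lemma pays for propagation only once per agent.

\begin{lemma}\label{lem:count}
\thmtitle{Counting the rounds} Under~\ref{A1} and~\ref{A2}, every run satisfies $T\le n^2+n+2m+U$.
\end{lemma}
\begin{proof}
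We claim that each $r$ with $n<r\le T$ has one of the following properties:
\begin{enumerate}[label=(\alph*)]
\item round $r$ is open;
\item some edge becomes spent in round $r-1$ or $r$;
\item some agent becomes exhausted in one of the rounds $r-n+1,\dots,r$.
\end{enumerate}
These hold for at most $U$, $2m$ and $n^2$ values of $r$, respectively, so the claim implies the lemma.

Suppose that all three fail. Consider the network at the end of round $r$, and let $Z$ be the set of agents on its cycles. As (a) and (b) fail, the edges of these cycles were spent at the end of round $r-2$. By Claim~3 of Lemma~\ref{lem:spent}, $c_i^{r-2}=c_i^r$ for $i\in Z$. By Claim~2, the agents of $Z$ are exhausted at the end of round $r$. As (c) fails, they were already exhausted at the end of round $r-n$. So the edges of the cycles were spent by then, and Claim~3 now gives $c_i^{r-n}=c_i^r$ for $i\in Z$.

Following its links, each agent $i$ first reaches $Z$ after some number $d\le n-1$ of steps. We show by induction on $d$ that $c_i^{r-n+d}=c_i^r$. The case $d=0$ was just proved. If $d\ge1$ and $i\to j$, then the move of $i$ in round $r-n+d$ gives
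\[
c_i^{r-n+d}\ge f_i(c_j^{r-n+d-1})=f_i(c_j^r)=c_i^r,
\]
and equality follows by monotonicity. Hence $\bc^{r-1}=\bc^r$, so the centralities are constant during round $r$. Every agent moves in that round, and so $\bc^{r-1}=\bv(\bc^{r-1})$. This contradicts $r\le T$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
\thmtitle{Convergence of BRD in $O(n^2)$ rounds} Suppose that~\ref{A1} and~\ref{A2} hold. Then, for all budgets and all initial networks,
\begin{enumerate}
\item under every cyclic order, $T\le n^2+n+3m$;
\item under a uniformly random order, $\mathbb E[T]\le n^2+n+4m$.
\end{enumerate}
\end{theorem}
\begin{proof}
At the end of each open round $r$, select a link $j\to i$ on a cycle whose edge is not spent. By Claim~1 of Lemma~\ref{lem:spent}, $i\ne j$, and $i$ has not moved since the last move of $j$. By the same claim, the edge becomes spent in round $r+1$ if $i$ moves before $j$ in that round.

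Under a cyclic order, $i$ preceded $j$ in round $r$, so it does so again. Thus every open round is followed by a round in which some edge becomes spent. There are at most $m$ such rounds, and $U\le m$.

Under a uniformly random order, $i$ moves before $j$ in round $r+1$ with probability $1/2$, conditionally on the run up to the end of round $r$. Summing over $r$ gives $\mathbb E[U]/2\le m$. Both claims now follow from Lemma~\ref{lem:count}.
\end{proof}

In terms of individual moves, the bound is $O(n^3)$ for a cyclic order. For independently drawn movers, a round has expected length $O(n\log n)$, and Wald's identity gives $O(n^3\log n)$ expected moves.

\begin{remark}
\thmtitle{Assumption~\ref{A2} holds for generic budgets} Fix nonzero initial shares $\bw_i/B_i$ for all agents. Consider the finitely many networks in which each agent has either these shares or a single link. In each of them, $c_j$ is a rational function of the budgets whose linear part at the origin is a positive multiple of $B_j$. So, for almost all budgets, no two agents have equal centrality in any of these networks. By induction along the run, every best response is then unique and is a single link. \remend
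\end{remark}

\section{About the Slow Runs of BRD}

Here we show that the cyclic bound has the right order in $n$, and that it fails when any one of its hypotheses is removed. All the examples have budgets close to one. We give each agent a real \emph{weight} $a_i$, also written $a(i)$, fix $L>\max_ia_i$, and take
\begin{equation}\label{eq:budget}
B_i=1-\eps(L-a_i)+O(\eps^2),\qquad\eps\downarrow0.
\end{equation}
The $O(\eps^2)$ term is zero unless we say otherwise. The next lemma is a form of the classical gain and bias expansion for MDPs~\cite{Puterman}.

\begin{lemma}\label{lem:limit}
\thmtitle{Centralities for budgets near one} Let $w_{ij}=B_i\Theta_{ij}(\eps)$, where the matrices $\Theta(\eps)$ are stochastic and tend to $\Theta$. Let $S$ be a set of agents who allocate only within $S$, and on which $\Theta$ has a single recurrent class, with stationary distribution $\pi$. Define the \emph{gain} $\lambda:=\sum_i\pi_ia_i$, and define the \emph{bias} $h$, up to an additive constant, by
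\begin{equation}\label{eq:bias}
h_i=a_i-\lambda+\sum_j\Theta_{ij}h_j,\qquad i\in S.
\end{equation}
Then, for $i,j\in S$,
\[
\eps c_i\to\frac1{L-\lambda},\qquad c_i-c_j\to\frac{h_i-h_j}{L-\lambda}.
\]
\end{lemma}
\begin{proof}
Restrict everything to $S$. By~\eqref{eq:katz},
\[
[(\mathbf I-\Theta(\eps))\bc]_i=B_i-(1-B_i)[\Theta(\eps)\bc]_i.
\]
The right side is bounded, since $c_i\le\bar B/(1-\bar B)=O(1/\eps)$. The matrices $\mathbf I-\Theta(\eps)$ annihilate $\mathbf 1$, and the kernel of their limit is spanned by $\mathbf 1$. Hence $\bc-c_j\mathbf 1$ is bounded for any fixed $j$. Along any subsequence on which $\bc-c_j\mathbf 1\to\boldsymbol\xi$ and $\eps c_j\to\gamma$, we get $(\mathbf I-\Theta)\boldsymbol\xi=\mathbf 1-\gamma(L\mathbf 1-\mathbf a)$. Averaging with $\pi$ gives $\gamma=1/(L-\lambda)$. Then $(L-\lambda)\boldsymbol\xi$ solves~\eqref{eq:bias}, and $\xi_j=0$. This determines both limits.
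\end{proof}

\subsubsection*{Checking a move}
Say that one agent \emph{beats} another if it has a larger gain, or lies in the same set $S$ and has a larger bias. By Lemmas~\ref{lem:known} and~\ref{lem:limit}, the move $i\to j$ is the unique best response for small $\eps$ if $j$ beats all other neighbors of $i$ in the network \emph{after} the move. All comparisons below refer to that network.

The \emph{route} of an agent is the walk along single links that starts from it. If the route ends in a cycle, the gain is the mean weight of that cycle. Differences of biases are sums of $a-\lambda$ along routes. All gains in our runs are positive. Call an edge $\{i,k\}$ \emph{light} if $a_i+a_k\le0$, and call $k$ a \emph{follower} of $i$ if $k\to i$ along a light edge. If $i\to j$, then $j$ beats every follower $k$ of $i$, because $h_k-h_j=a_k+a_i-2\lambda<0$.

The examples have a size parameter $K$ and a scale $M$. We fix $K$, then take $M$ large, and then take $\eps$ small enough for the finitely many comparisons in the run. Agent $i$ lies $\ell$ \emph{levels below} $j$ if $h_j-h_i=\ell M+O(1)$ as $M\to\infty$.

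\subsubsection*{Banks and turns}
The agents form three \emph{banks} of the same shape, indexed modulo $3$. In \emph{turn} $s=2,3,\dots$, each agent of bank $s$ moves once. Thus round $r$ consists of turns $3r-1$, $3r$ and $3r+1$. When describing bank $s$, we mark objects of bank $s-1$ with a prime and those of bank $s-2$ with a double prime. Each bank has a distinguished agent $o$, its \emph{outlet}.

Between turns a bank is either \emph{active}, and contains a cycle, or \emph{idle}, with all its routes passing through $o'$. Initially bank $0$ is active and the others are idle. An even turn is a \emph{building turn}, which makes an idle bank active. During it, bank $s-1$ is idle and bank $s-2$ is active. An odd turn is a \emph{clearing turn}, which makes an active bank idle. During it, bank $s-1$ is active with a newer cycle and bank $s-2$ is idle.

In Theorems~\ref{thm:quad} and~\ref{thm:exp}, banks $0,1,2$ have \emph{offsets} $b=1,3,2$. Each bank holds in succession cycles of a fixed length and of total weight $b+3q$, for $q=0,\dots,N-1$. So the initial cycle has total weight $1$, and the one built in turn $2t$ has total weight $t+1$. In particular, a newer cycle has a larger gain. The last cycle is built in turn $6N-2$, and building it raises some centralities. Therefore
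\begin{equation}\label{eq:T}
T\ge2N-1,
\end{equation}
however the run is continued.

\begin{theorem}\label{thm:quad}
\thmtitle{The quadratic bound is tight for cyclic orders} For every $K\ge1$, there are an undirected topology with $n=12(K+1)$ agents, budgets, and a run with a cyclic order and single-link moves, such that $T\ge2K^2-1$.
\end{theorem}
\begin{proof}
\emph{The game:} A bank has agents $p$, $z_1,\dots,z_K$, and $x_l,y_l,u_l$ for $0\le l\le K$. Its outlet is $o:=x_0$. For all $j$ and $l$ there are edges
\[
z_jx_l,\quad z_jp,\quad x_ly_l,\quad y_lu_l,\quad po',\quad u_lo',\quad u_lo''.
\]
So the neighbors of $o$ in other banks are $p''$ and all $u_l'$, $u_l''$. Set $a(z_j)=b+3(j-1)$, $a(x_l)=3K(l-1)$, and
\begin{equation}\label{eq:weights}
\begin{gathered}
a(y_l)=-M-2a(x_l),\quad a(u_l)=-M+a(x_l),\\
a(p)=-3M.
\end{gathered}
\end{equation}
All edges are light, except the $z_jx_l$ with $l\ge1$. The two-cycles on $\{x_i,z_j\}$, $1\le i,j\le K$, have the total weights $b+3q$, $0\le q<K^2$. We define the budgets of $y_l$ and $u_l$ by
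\begin{equation}\label{eq:tie}
\begin{aligned}
B_{x_l}(1+B_{y_l})&=2-\eps(3L+M),\\
B_{x_l}B_{y_l}B_{u_l}&=1-\eps(3L+2M).
\end{aligned}
\end{equation}
Expanding in $\eps$ shows that this agrees with~\eqref{eq:budget} and~\eqref{eq:weights}. If $x_l\to y_l\to u_l\to o'$, then
\[
c_{x_l}=B_{x_l}(1+B_{y_l})+B_{x_l}B_{y_l}B_{u_l}(1+c_{o'}),
\]
which is exactly the same for all $l$.

\emph{The run:} In an idle bank, $z_j\to p\to o'$ and $x_l\to y_l\to u_l\to o'$ for all $j,l$. In a bank that is active with the pair $(i,j)$:
\begin{itemize}
\item $z_j\to x_i$, and $z_k\to o$ for $k\ne j$;
\item $x_l\to z_j$ for $l\le i$, and $x_l\to y_l$ for $l>i$;
\item $p\to o'$, and $y_l\to u_l\to o''$ for all $l$.
\end{itemize}
Every turn has the order $p,z_1,\dots,z_K$, followed by the triples $u_l,y_l,x_l$ for $l=K,K-1,\dots,0$.

\emph{Building turn for $(i,j)$:} At the start, all routes end in the cycle of bank $s-2$, and $o'$ lies two levels below $o''$.
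\begin{enumerate}
\item Agent $p$ keeps $o'$, as its other neighbors are followers.
\item The $x_l$ are tied and lie two levels below $o'$, while $p$ lies three levels below $o'$. So each $z_k$ may choose any $x_l$. We let $z_j$ choose $x_i$ and the others choose $o$.
\item Each $u_l$ chooses $o''$, which beats $o'$ and the follower $y_l$. Then $y_l$ keeps $u_l$, as $x_l$ is still a follower.
\item For $l>i$, agent $x_l$ keeps $y_l$, which lies two levels below $o''$. Indeed, $u_i$ and $u_0$ have not yet moved, so every $z_k$ lies four levels below $o''$.
\item Agent $x_i$ chooses $z_j$ and closes the new cycle. Then $z_j$ is its only neighbor with the new, larger gain. For the same reason, $x_l$ chooses $z_j$ for $0<l<i$. So does $o$, whose other neighbors with the new gain are the followers $p''$ and $z_k$, $k\ne j$.
\end{enumerate}

\emph{Clearing turn from $(i,j)$:} At the start, $o'$ has the larger of the two gains present. The route of $o''$ passes through $o$, and the routes of all the $x_l$ and $z_k$ pass through $z_j$.
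\begin{enumerate}
\item Agent $p$ keeps $o'$, because of its gain.
\item Each $z_k$ chooses $p$. Until $z_j$ moves, the $x_l$ have the smaller gain. From then on, $h_{x_l}-h_p\le a(x_i)+a(z_j)-2\lambda<0$ for $l\le i$, where $\lambda$ is the larger gain. For $l>i$, agent $x_l$ lies four levels below $p$.
\item Each $u_l$ chooses $o'$, since $y_l$ is a follower and $o''$ lies five levels below $o'$. Now $u_l$, $y_l$ and the $z_k$ lie one, two and three levels below $o'$, respectively, and $x_l$ lies two or three levels below it. So $y_l$ keeps $u_l$, and then $x_l$ chooses $y_l$. For $l=0$ we also use that the neighbors of $o$ in other banks are all followers.
\end{enumerate}
Each turn ends in the prescribed state, and~\eqref{eq:T} applies with $N=K^2$.
\end{proof}

The smallest of these topologies shows why~\ref{A2} is needed. Two agents who split their budgets can come ever closer to forming a two-cycle without forming it.

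\begin{theorem}\label{thm:split}
\thmtitle{With split budgets there is no bound in terms of $n$} There are an undirected topology with $24$ agents and a cyclic order such that, for every $r$, some budgets and some run with that order have $T\ge r$.
\end{theorem}
\begin{proof}
Take the topology, order and idle state of Theorem~\ref{thm:quad} with $K=1$, and write $z=z_1$. In all three banks, set $a(z)=a(x_1)=1$ and $a(o)=-1$, and keep~\eqref{eq:weights} and~\eqref{eq:tie}. All edges except $zx_1$ are light.

An active bank now has a parameter $\tau\in(0,1/8]$, and we put $\eta:=\tau/M$. In the limit $\eps\to0$, agent $z$ gives the shares $1-\tau$ and $\tau$ of its budget to $x_1$ and $o$. Agent $x_1$ gives the shares $1-\eta$ and $\eta$ to $z$ and $y_1$. As before, $o\to z$, $p\to o'$ and $y_l\to u_l\to o''$. Initially bank $0$ has $\tau=1/8$.

\emph{The gain:} Every network below has a single recurrent class. Write its gain as $\lambda=1-d$. In an active bank, equations~\eqref{eq:bias} for $z$, $x_1$ and $o$ give
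\begin{equation}\label{eq:leak}
2(d-\tau)=(1-\tau)\,\eta\,(h_z-h_{y_1}).
\end{equation}
The recurrent class will always consist of the agents $z,x_1$ of one active bank and one of the following routes from $y_1$ back to $z$:
\[
\text{(i)}\ \ y_1,u_1,o'',y_0'',u_0'',o;\qquad
\text{(ii)}\ \ y_1,u_1,o'',z'',p'',o.
\]
Their total weights are $-\kappa M-2$, with $\kappa=4$ and $\kappa=5$. So $h_z-h_{y_1}=\kappa M+8-6d$. With $\zeta:=(1-\tau)\eta\le\tau/M$, equation~\eqref{eq:leak} becomes $d(2+6\zeta)=2\tau+\zeta(\kappa M+8)$. For $M\ge8$, the parameter of the recurrent bank therefore satisfies
\begin{equation}\label{eq:d}
0<d\le4\tau.
\end{equation}
In particular, $\lambda\in[1/2,1)$.

\emph{Building turn:} Bank $s-2$ is recurrent throughout, with route (i). Put $\Delta:=2M+3\lambda$ and $\tau:=2d/\Delta$. By~\eqref{eq:d},
\begin{equation}\label{eq:tau}
0<\tau\le4\tau''/M.
\end{equation}
Agents $p$, $u_l$ and $y_l$ move as in Theorem~\ref{thm:quad}, for the same reasons. When $z$ moves, $x_1$ and $o$ are tied and beat $p$, so $z$ may give any share $\theta$ to $o$ and the rest to $x_1$. After $u_1$ has moved, $h_{x_1}-h_o=\Delta$, and hence $h_z-h_{y_1}=2d-\theta\Delta$. No agent allocates to $z$ at this time, so $c_z-c_{y_1}$ is affine in $\theta$. By Lemma~\ref{lem:limit}, it vanishes at some $\theta(\eps)$ that tends to $\tau$. We let $z$ choose this share.

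The two neighbors of $x_1$ are then exactly tied when it moves. By~\eqref{eq:katz}, any split between them leaves $\bc$ unchanged and is a best response. We let $x_1$ give the share $\eta$ to $y_1$. Finally, $o$ chooses $z$. After this move~\eqref{eq:leak} applies, and gives $h_z-h_{y_1}\ge(\Delta-2)M\ge M^2$. As $y_1$ lies two levels below $o''$,
\begin{equation}\label{eq:boost}
h_z\ge h_{o''}+M^2-O(M).
\end{equation}
Every other neighbor of $o$ is either the follower $p''$ or lies at least one level below $o''$. So $z$ beats them all.

\emph{Clearing turn:} By~\eqref{eq:boost} for the preceding turn, $h_{z'}\ge h_o+M^2-O(M)$. Since $o'\to z'$ and $o\to z$, it follows that $o'$ beats $z$, and $p$ keeps $o'$.

Next, $z$ chooses $p$. This makes bank $s-1$ recurrent, with route (ii). By~\eqref{eq:d} and~\eqref{eq:tau}, $d\le4\tau'\le16\tau/M$. The neighbor $o$ of $z$ is a follower. The agent $y_1$ of the current bank reaches $z$ by route (i), so $h_z-h_{y_1}\ge4M$. Hence, for $M>8$,
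\[
h_{x_1}-h_p=2d-\eta(h_z-h_{y_1})\le\frac{32\tau}{M}-4\tau<0,
\]
and the move of $z$ is a best response. Since $\eta M\le1/8$, agent $x_1$ lies three levels below $o'$ until it moves. The remaining moves are therefore justified by step~3 of the clearing turn in Theorem~\ref{thm:quad}. The last of them changes the route of bank $s-1$ from (ii) to (i).

The constants in these estimates are absolute, so one $M$ serves for all turns. Any prescribed finite number of turns is then a valid run for small $\eps$. Every building turn strictly raises $c_z$, so the network before it is not in $\neset$.
\end{proof}

It remains to remove the hypotheses on the order and on the topology. The idea of carrying a binary counter in the cycles of several copies of a graph, with discounts near one, also appears in~\cite{ZhongYe}. That construction is directed and concerns simultaneous switches. In ours, each bank has just one edge that is not light, and the run never lets Claim~1 of Lemma~\ref{lem:spent} apply to it.

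\begin{theorem}\label{thm:exp}
\thmtitle{Exponentially long runs} Let $K\ge1$ and $n=18(K+1)$. In each of the following settings, there are a game with $n$ agents and a run with single-link moves such that $T\ge2^{n/18}-1$.
\begin{enumerate}
\item The topology is undirected, every agent moves exactly once per round, and every move is the unique best response.
\item The order is cyclic, and all but six links of the topology are reciprocated.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{The game:} A bank has $2K+3$ \emph{layers}, numbered in the order
\[
\{P\},\{Q\},X_1,Y_1,\dots,X_K,Y_K,\{o\},
\]
where $X_j=\{x_j^0,x_j^1\}$ and $Y_j=\{y_j^0,y_j^1\}$. Between $X_j$ and $Y_j$ the edges are $x_j^0y_j^0$ and $x_j^1y_j^1$. All other pairs of consecutive layers are joined completely, and $oP$ is also an edge. Layer $\rho$ has a \emph{connector} $u_\rho$, joined to the members of the layer and to $o'$. This makes $6K+6$ agents per bank. For Claim~2, we delete the links $(Q,P)$ and $(P,o)$ in each bank, which leaves six one-way links.

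Let $\sigma:=3\cdot2^K$ and $H:=(K+1)\sigma$. For $\alpha\in\{0,1\}$, set
\begin{gather*}
a(P)=H,\quad a(Q)=H+b,\quad a(y_j^\alpha)=H+3\alpha2^{j-1},\\
a(x_j^\alpha)=a(o)=-H-\sigma,\quad a(u_\rho)=-(2K+4-\rho)M.
\end{gather*}
All edges except $PQ$ are light. A word $\beta\in\{0,1\}^K$ determines the cycle through $P$, $Q$, the agents $x_j^{\beta_j},y_j^{\beta_j}$ and $o$. Its total weight is $b+3\sum_j\beta_j2^{j-1}$, so $N=2^K$.

\emph{The run:} Connectors always link to $o'$. In an idle bank, every other agent links to its connector. In a bank that is active with the word $\beta$, we have $o\to P\to Q$, $x_j^\alpha\to y_j^\alpha$ and $y_K^\alpha\to o$, and the members of the layer preceding $X_j$ link to $x_j^{\beta_j}$. An agent of the current bank has \emph{rank} $\rho$ if its route leaves the bank through $u_\rho$. A higher rank beats a lower one.

The \emph{standard order} of a turn lists the connectors and then the layers by increasing number. Connectors come first in all our turns, and they keep $o'$. Indeed, their other neighbors are followers in a building turn and have a smaller gain in a clearing turn.

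\emph{Clearing turn, for both claims:} We use the standard order, and each member of a layer chooses its connector. For $P$, the neighbor $o$ is a follower. Also, $h_Q-h_{u_1}$ is the sum of $a-\lambda$ over the old cycle, which is negative because $\lambda$ is the gain of a newer cycle. For an agent of layer $\rho>1$, the neighbors in earlier layers have rank below $\rho$, and those in later layers have rank $1$. The neighbors of $o$ in another bank are followers.

\emph{Building turn for Claim~2:} We again use the standard order, so the order of the run is cyclic. Each member of a layer other than $\{o\}$ chooses its prescribed successor in the next layer. This successor has a higher rank than the agent's connector. The other neighbors are handled as follows.
\begin{itemize}
\item Agent $P$ has no other neighbor.
\item When the layer preceding $X_j$ moves, $x_j^0$ and $x_j^1$ have equal budgets and link to the same connector. They are exactly tied, so $x_j^{\beta_j}$ may be chosen. When $y_j^\alpha$ moves, $x_j^\alpha$ is a follower.
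\item When $x_j^\alpha$ moves, a neighbor $g$ in the preceding layer either has a lower rank than $y_j^\alpha$ or has the route $g\to x_j^{\beta_j}\to y_j^{\beta_j}$. In the second case,
\[
h_g-h_{y_j^\alpha}\le a(g)-H-\sigma+3\cdot2^{j-1}-2\lambda<0,
\]
because $a(g)-H$ and $3\cdot2^{j-1}$ are at most $\sigma/2$.
\end{itemize}
Finally, $o$ chooses $P$ and closes the new cycle. Its connector has the old gain, and its other neighbors are followers.

\emph{Building turn for Claim~1:} The agents make the same choices, but we change the order in two ways. First, each $x_j^{\beta_j}$ moves just before the layer preceding $X_j$. When that layer moves, $x_j^{\beta_j}$ therefore has a higher rank than $x_j^{1-\beta_j}$, and the tie disappears. Second, $P$ moves just before $o$. So the additional neighbor $P$ of $Q$ has rank $1$ when $Q$ moves. When $P$ moves, $Q$ beats $u_1$ by rank. It also beats the additional neighbor $o$, since
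\[
h_Q-h_o=\sum_{i\in C}(a_i-\lambda)-\big(a(P)+a(o)-2\lambda\big)>0,
\]
where $C$ is the new cycle and $\lambda$ is the gain of the preceding one. The other comparisons are as for Claim~2. All of them are now strict, so each of these moves is the unique best response.

In both settings, \eqref{eq:T} gives $T\ge2^{K+1}-1$. In Claim~1, the finitely many strict comparisons survive a small perturbation of the budgets. We choose it so that no two agents have equal centrality in any single-link network, as in the remark after Theorem~\ref{thm:main}. Best responses then remain unique for the rest of the run.
\end{proof}

\section{Conclusion}

We have shown that, on undirected topologies, single-link BRD for Katz centrality reaches an exact Nash equilibrium in $O(n^2)$ rounds under any cyclic order, and in $O(n^2)$ expected rounds under a uniformly random order, for all budgets. The cyclic bound is tight in the worst case over tie-breaking. An adversarial order or six one-way links can make the time exponential, and split budgets leave it unbounded in terms of $n$. Our lower bounds for cyclic orders rely on ties, and we do not know whether they persist for generic budgets. The exact rates for sparse undirected topologies and for random orders also remain open.

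\end{document}
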